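\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ys}{y_\star}
\newcommand{\as}{a_\star}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{The Price of Adaptation for a Buck-Boost Converter\\ With a Ramped Constant Power Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper determines how well the output voltage of a lossless DC-DC buck-boost converter can be held when, starting from no load, a constant power load is connected through a linear ramp of known normalized slope $r$. For a known final power below an explicit critical value, we give a closed-form necessary and sufficient condition for keeping the voltage above a prescribed floor. For an unknown final power we compute, in the limit of large capacitance, the best worst-case ratio between the voltage sag of a deterministic causal controller and the optimal sag with known power. In this limit nothing is lost if $r\le 1/4$ or $r\ge 1$. In between the ratio exceeds one, even with a perfect power estimator. If the final power has no positive lower bound, the ratio is $e^{\pi/2}$ at $r=1/2$, is $\frac34e^{\pi\sqrt3}\approx173$ at $r=1/3$, and diverges as $r\downarrow1/4$. The lower bounds are matched by explicit controls that respect the limits on the duty ratio.

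\medskip
\noindent\textbf{Keywords:} Buck-boost converter; constant power load; adaptive control; performance limitations; zero dynamics; competitive ratio
\end{abstract}

\section{Introduction}

A buck-boost converter that feeds a tightly regulated device sees a constant power load (CPL), whose power is seldom known in advance. He, Ortega, Machado and Li (2017) showed that this system has unstable zero dynamics with respect to both states. They stabilized it locally with a passivity-based controller, which they made adaptive with an immersion and invariance (I\&I) estimator (Astolfi, Karagiannis and Ortega, 2008). The estimation error decays at an arbitrarily chosen rate, independently of the control. This suggests that, noise aside, a fast estimator should recover all the performance available with known power. We show that this is false when the load is connected gradually, as in a soft start, and we compute the loss.

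Later work simplified the controller (He et al., 2018), tested it experimentally (Soriano-Rangel et al., 2019), and obtained finite-time estimation for mixed loads (Cisneros et al., 2025). These papers prove stability for constant load parameters and do not determine the best possible transient. The closest results on transients come from power electronics. Peretz, Mahdavikhah and Prodi\'c (2015) and Kirshenboim and Peretz (2015) use state-plane constructions to minimize or constrain the voltage deviation of boost-type converters after a load \emph{step}. We borrow from that literature the idea of charging the inductor until a voltage limit is reached and then holding the voltage there. Undershoot bounds for set-point changes in nonlinear non-minimum phase systems are given by Lau, Middleton and Braslavsky (2003). The Abel equation that describes the zero dynamics is studied, for tracking purposes, by Fossas and Olm (2002) and Olm, Ros-Oton and Shtessel (2011).

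A step reveals the final power at once, whereas a ramp hides it until the ramp ends. We measure the resulting loss by a competitive ratio, a notion from online algorithms (Sleator and Tarjan, 1985) that has also been used in linear-quadratic control (Goel and Hassibi, 2023). To our knowledge, neither this ratio nor the optimal sag under a ramp has been determined for the converter.

Let $L$, $E$ and $v_\star$ be the inductance, the source voltage and the desired voltage. For a ramp of the power $P$ starting from no load, put
\begin{equation}\label{rphys}
r:=\frac{L(E+v_\star)}{E^2v_\star}\,\frac{\mathrm dP}{\mathrm dt}.
\end{equation}
Our contributions, all for the lossless model, are the following.
\begin{itemize}
\item[1)] An exact test for keeping the voltage above a floor under any known nondecreasing load below a critical power, with a closed form for ramps. If $r\le1/4$, a known power of any size can be connected with no voltage error. If $\mathrm dP/\mathrm dt>E^2/(4L)$, no control can supply a final power above an explicit bound.
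\item[2)] The exact competitive ratio for the sag when the slope is known and the final power is not, in the limit of large capacitance. There is a loss precisely when $1/4<r<1$. If the power is known up to a factor $\Lambda$, the ratio tends to $\Lambda^2$ as $r\downarrow1/4$. This is also the ratio obtained by always accepting the sag of the largest load.
\item[3)] An absolute bound for $r\le1/2$, in the same limit. If the uncertainty exceeds an explicit factor, the peak-to-peak voltage error of every adaptive controller has the same order in the capacitance as the sag caused by a step. This includes slopes at which the error with known power is zero.
\end{itemize}

Section~\ref{s2} gives the model, the problem and a comparison result based on the zero dynamics. Sections~\ref{s3} and~\ref{s4} treat known and unknown power, respectively. Section~\ref{s5} evaluates the formulas and Section~\ref{s6} concludes. The longest proof is placed in the appendix.

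\section{System Model, Problem Formulation and Zero Dynamics}\label{s2}

\subsection{Model of the converter}

Let $i$ be the inductor current, $v$ the output voltage, $C$ the capacitance and $u\in[0,1]$ the duty ratio. The average model is
\[
L\frac{\mathrm di}{\mathrm dt}=-(1-u)v+uE,\qquad C\frac{\mathrm dv}{\mathrm dt}=(1-u)i-\frac Pv .
\]
Following He et al.\ (2017), we measure time in units of $\sqrt{LC}$ and set
\[
x:=\frac iE\sqrt{\frac LC},\qquad y:=\frac vE,\qquad D:=\frac P{E^2}\sqrt{\frac LC}.
\]
With $w:=1-u$, and $t$ now denoting the scaled time, the model becomes
\begin{equation}\label{sys}
\dot x=1-w(1+y),\qquad \dot y=wx-\frac{D(t)}{y}.
\end{equation}
A trajectory is \emph{admissible} if it is generated by a measurable $w:[0,\infty)\to[0,1]$ and satisfies $x\ge0$ and $y>0$ for all $t\ge0$. Ideal switching, $w\in\{0,1\}$, is included, so the lower bounds below do not depend on averaging. Differential relations are understood almost everywhere.

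Define
\[
a(y):=1+\frac1y,\qquad z(x,y):=\frac{x^2+(1+y)^2}{2}.
\]
The function $z$ is the usual flat output of the converter (Sira-Ram\'irez and Silva-Ortigoza, 2006). Along admissible trajectories,
\begin{equation}\label{bal}
\dot z=x-a(y)D,\qquad y\dot y=wxy-D\ge-D.
\end{equation}
For constant $D$, the assignable equilibria are the points with $x=a(y)D$. We write $\ys:=v_\star/E$ and $\as:=a(\ys)$.

\subsection{Control problem formulation}

\begin{assumption}\label{A1}
The initial state is the no-load equilibrium $(0,\ys)$, and $D(t)=\min\{\rho t,d\}$ with $\rho,d>0$. The ramp ends at $T:=d/\rho$.
\end{assumption}

\begin{assumption}\label{A2}
The state is measured. The circuit parameters, the slope $\rho$ and the starting time are known. The final power $d$ is only known to lie in $[d_0,d_1]$, and $\Lambda:=d_1/d_0>1$. The case $\Lambda=\infty$ stands for the range $(0,d_1]$.
\end{assumption}

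The slope \eqref{rphys} is $r=\as\rho$. A trajectory is \emph{regulating} if it is admissible and converges to $(\as d,\ys)$. Its \emph{sag} is
\[
\sigma:=\ys^2-\inf_{t\ge0}y(t)^2,
\]
which is proportional to the largest energy deficit of the capacitor. Let $\sigma^\circ(d)$ be the infimum of $\sigma$ over all regulating trajectories. This is the optimum with known power.

An \emph{adaptive controller} is a family of control signals $w_d$, one for each $d$ in the range, that generate regulating trajectories and satisfy
\begin{equation}\label{causal}
w_d=w_{d'}\ \text{ on }[0,d/\rho]\qquad\text{whenever } d<d'.
\end{equation}
The two loads coincide on that interval. Hence every deterministic causal feedback with unique closed-loop solutions satisfies \eqref{causal}, even if it measures $D(t)$ exactly. Let $\sigma_d$ be the sag produced by $w_d$. When $\sigma^\circ>0$ on the range, the \emph{price of adaptation} is
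\[
\mathcal R:=\inf_{\text{adaptive controllers}}\ \sup_d\ \frac{\sigma_d}{\sigma^\circ(d)}.
\]
Letting $C\to\infty$ with the other physical data fixed amounts to letting $d_1\to0$ with $\ys$, $r$ and $\Lambda$ fixed. This is the \emph{large capacitance limit}.

\subsection{The zero dynamics as a bound on all controllers}

In this subsection $D$ is any nonnegative nondecreasing load with supremum $d\in(0,\infty)$. If the voltage is held at a constant $m>0$, the current $p>0$ and the control obey
\begin{equation}\label{zd}
p\dot p=p-a(m)D,\qquad w=\frac{D}{pm}.
\end{equation}
Scalar comparison gives two facts.
\begin{itemize}
\item[(Z1)] If $p(s)<a(m)D(s)$ at some time $s$, then $\dot p\le1-a(m)D(s)/p(s)<0$ afterwards, and $p$ reaches zero in finite time. Otherwise $p$ is nondecreasing, exists for all time, and $0\le w\le1/(1+m)$.
\item[(Z2)] Once $p\ge a(m)d$ holds, it persists. A solution that reaches zero therefore satisfies $p<a(m)d$ throughout. If $d^2\le m^3$, it also satisfies $Dp\le m^2(1+m)$.
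\end{itemize}

A \emph{stalling pair} is a solution $(p,\mu)$ of \eqref{sys} on a bounded interval $[t_0,t_f)$, for a locally bounded $w$ not restricted to $[0,1]$, with the following properties: $\mu>0$; $p>0$ on $(t_0,t_f)$; $p\to0$ as $t\to t_f$; and $\mu$ is constant near $t_f$. We extend $\mu$ by this constant to $[t_0,\infty)$.

\begin{proposition}\label{obs}
Let $(p,\mu)$ be a stalling pair with $Dp\le\mu^2(1+\mu)$. Consider an admissible trajectory for which either
\begin{itemize}
\item[(a)] $p(t_0)>0$ and $z(x,y)\le z(p,\mu)$ at $t_0$; or
\item[(b)] $t_0=0$, $(x,y)=(p,\mu)$ at $t=0$, and $p(t)=t$ near $0$.
\end{itemize}
Then $y(t)<\mu(t)$ for some $t\ge t_0$.
\end{proposition}

\begin{proof}
Suppose $y\ge\mu$ on $[t_0,\infty)$, and let $e:=z(x,y)-z(p,\mu)$. The first identity in \eqref{bal} holds for every real $w$, so
\[
\dot e=(x-p)+D\,\big(a(\mu)-a(y)\big).
\]
On $(t_0,t_f)$ we have
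\[
x-p\le\frac{x^2-p^2}{2p}\le\frac ep-\frac{(1+\mu)(y-\mu)}{p},
\qquad a(\mu)-a(y)\le\frac{y-\mu}{\mu^2}.
\]
Consequently,
\[
\dot e\le\frac ep-(y-\mu)\Big(\frac{1+\mu}{p}-\frac D{\mu^2}\Big)\le\frac ep .
\]
In case (a), Gronwall's inequality gives $e\le0$ on $[t_0,t_f)$. In case (b), $e/t$ is nonincreasing near $0$. It tends to $0$ as $t\downarrow0$, because $e(0)=0$ and $\dot e\to0$. Thus $e\le0$ for small $t$, and then on $[0,t_f)$ as before.

Letting $t\to t_f$ gives $x^2+(1+y)^2\le(1+\mu)^2$, so $(x,y)=(0,\mu)$ at $t_f$. Also $D(t_f)>0$, since otherwise $\dot p=1$ just before $t_f$. Hence $y\dot y\le xy-D<0$ just after $t_f$, a contradiction.
\end{proof}

The next result completes a transient once the load has settled.

\begin{proposition}\label{rec}
Let $D\equiv d$, $y_0>0$ and $x_0\ge a(y_0)d$. There is a bounded admissible trajectory from $(x_0,y_0)$ with $y\ge y_0$. If $x_0>a(y_0)d$ and $d^2<m^3$, where $m:=\min\{y_0,\ys\}$, there is also a regulating trajectory with $y\ge m$.
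\end{proposition}

\begin{proof}
For the first claim, apply $w=1$ while $x>a(y)d$. Then $\dot y>0$ and $\dot x\le-y_0$, so an assignable equilibrium is reached in finite time. Hold it with $w=1/(1+y)$.

For the second claim, let
\begin{equation}\label{phi}
\varphi(y):=a(y)d+\epsilon\Big(\frac1y-\frac1{\ys}\Big),
\end{equation}
where $\epsilon>0$ is so small that $\varphi(y_0)\le x_0$, $\epsilon<d\ys$ and $(d+\epsilon)(d+\epsilon/m)<m^3$. For $y\ge m$ we have $0<\varphi(y)-d/y\le d+\epsilon/m$. Apply $w=1$ while $x>\varphi(y)$. As above, $y$ increases and the curve $x=\varphi(y)$ is reached in finite time.

On this curve the derivative of $x-\varphi(y)$ is affine in $w$, with slope $-(1+y+\varphi\varphi')$. For $y\ge m$, its values at $w=0$ and $w=1$ are
\[
1-\frac{(d+\epsilon)d}{y^3}>0,\qquad -y+\frac{d+\epsilon}{y^2}\Big(\varphi-\frac dy\Big)<0.
\]
So $1+y+\varphi\varphi'>0$, and a smooth $w(y)\in(0,1)$ keeps the state on the curve. There \eqref{bal} reads $(1+y+\varphi\varphi')\dot y=\epsilon(1/y-1/\ys)$, and $y$ converges monotonically to $\ys$.
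\end{proof}

\section{Optimal Voltage Sag With Known Power}\label{s3}

We first reduce the problem to one scalar equation and then solve that equation for ramps.

\begin{proposition}\label{gen}
Let $D\ge0$ be nondecreasing with supremum $d\in(0,\infty)$. Let $x_0\ge0$ and $0<m<y_0$. Define $t_1$ by $2\int_0^{t_1}D=y_0^2-m^2$, and let $p$ solve \eqref{zd} with $p(t_1)=x_0+t_1$. If
\begin{equation}\label{test}
p(t)\ge a(m)D(t)\qquad\text{for all }t\ge t_1,
\end{equation}
then some admissible trajectory from $(x_0,y_0)$ satisfies $y\ge m$. If $d^2\le m^3$, condition \eqref{test} is also necessary.
\end{proposition}

\begin{proof}
Apply $w=0$ on $[0,t_1]$, which gives the current $p=x_0+t$ and the voltage $\mu=(y_0^2-2\int_0^tD)^{1/2}$. Continue with \eqref{zd} and $\mu=m$. If \eqref{test} holds, this trajectory is admissible by (Z1).

If \eqref{test} fails, $(p,\mu)$ is a stalling pair. When $d^2\le m^3$, (Z2) gives $Dp\le\mu^2(1+\mu)$. This includes $[0,t_1]$, where $p\le p(t_1)$ and $\mu\ge m$. By the inequality in \eqref{bal}, an admissible trajectory with $y\ge m$ would satisfy $y\ge\mu$. Proposition~\ref{obs} excludes this.
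\end{proof}

\begin{remark}
The restriction $d^2\le m^3$ cannot be relaxed in Proposition~\ref{gen}. If $d^2>m^3$, take $D\equiv d$ and the equilibrium with $y_0=d^{2/3}>m$. It can be held forever. Yet $p(t_1)<a(m)d$, since this inequality reduces to $my_0(m+y_0)<2y_0^3$.
\end{remark}

The answer for ramps involves the continuous function
\begin{equation}\label{kappa}
\kappa(r):=
\begin{cases}
0,& 0<r\le\frac14,\\[2pt]
\exp\big(-2(\pi-3\theta)\cot\theta\big),\quad \theta:=\arctan\sqrt{4r-1},&\frac14<r<1,\\[2pt]
2-1/r,& r\ge1.
\end{cases}
\end{equation}
Put $q_r(\xi):=\xi^2-\xi+r$. We have $2\xi=q_r'(\xi)+1$, $q_r(1)=r$ and $q_r(r)=r^2$. For $1/4<r<1$ it follows that
\begin{equation}\label{J}
\int_r^1\frac{\xi\dd\xi}{q_r(\xi)}
=-\frac12\ln r+\cot\theta\left[\arctan\frac{2\xi-1}{\tan\theta}\right]_{\xi=r}^{\xi=1}
=-\frac12\ln\big(r\kappa(r)\big),
\end{equation}
because the arctangent equals $\pi/2-\theta$ at $\xi=1$ and $2\theta-\pi/2$ at $\xi=r$.

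\begin{proposition}\label{ramp}
Under Assumption~\ref{A1} the following hold.
\begin{description}
\item[P1:] Let $0<m<\ys$. If
\begin{equation}\label{floor}
\ys^2-m^2\ \ge\ a(m)\,d^2\,\kappa\big(a(m)\rho\big),
\end{equation}
there is a bounded admissible trajectory with $y\ge m$. It can be chosen regulating if \eqref{floor} is strict and $d^2<m^3$. Conversely, if $d^2\le m^3$ and some admissible trajectory has $y\ge m$, then \eqref{floor} holds.
\item[P2:] If $r\le1/4$, then for every $d$ there is a regulating trajectory with $y\equiv\ys$.
\item[P3:] If $\rho>1/4$, no admissible trajectory exists for $d>\ys/\sqrt{\kappa(\rho)}$. For fixed $\rho$ and $\ys\to\infty$, the supremum of the powers that can be supplied is asymptotic to this bound.
\end{description}
\end{proposition}

\begin{proof}
(P1) Write $b:=a(m)$, $\bar r:=b\rho$ and $s:=\ys^2-m^2$. We show that \eqref{test} is equivalent to $s\ge bd^2\kappa(\bar r)$. Note that $bd=\bar rT$, and that $t_1\ge T$ if and only if $s\ge bd^2/\bar r$.

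Suppose $t_1\ge T$. Then $t_1=T/2+s/(2d)$, and \eqref{test} says $t_1\ge bd$. For $\bar r\ge1$ this is $s\ge bd^2(2-1/\bar r)$, as required. For $\bar r<1$ both conditions hold, since $t_1\ge T>bd$ and $\kappa(\bar r)<1/\bar r$.

Suppose $t_1<T$, so that $t_1^2=s/\rho$. On $[t_1,T]$ the ratio $\xi:=p/t$ satisfies
\begin{equation}\label{xi}
t\dot\xi=-\frac{q_{\bar r}(\xi)}{\xi},
\end{equation}
with $\xi(t_1)=1$. By (Z2), condition \eqref{test} says $\xi\ge\bar r$ on $[t_1,T]$. There are three cases.
\begin{itemize}
\item If $\bar r\ge1$, this fails just after $t_1$, and indeed $s<bd^2/\bar r\le bd^2\kappa(\bar r)$.
\item If $\bar r\le1/4$, it holds, because $\xi$ stays above the larger root of $q_{\bar r}$, which is at least $1/2$.
\item If $1/4<\bar r<1$, then $q_{\bar r}>0$, and it holds if and only if $\ln(T/t_1)\le\int_{\bar r}^1\xi\dd\xi/q_{\bar r}(\xi)$. By \eqref{J}, this is $s\ge bd^2\kappa(\bar r)$.
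\end{itemize}
Whenever \eqref{floor} holds we have $p\ge bd$ at time $\max\{t_1,T\}$, strictly if \eqref{floor} is strict. Propositions~\ref{gen} and~\ref{rec} now give P1.

(P2) Let $\alpha$ be the smaller root of $q_r$, so that $\alpha=r+\alpha^2>r$. Solve \eqref{xi} with $\bar r=r$ backwards from $\xi(T)=r$. The solution stays in $[r,\alpha)$ on $(0,T]$. Then $x=t\xi$ and $y=\ys$ solve \eqref{sys} with $w=r/(\xi(1+\ys))\in(0,1)$. This trajectory joins $(0,\ys)$ to the equilibrium $(\as d,\ys)$.

(P3) Let $\ys^2<d^2\kappa(\rho)$. Put $\mu^2:=\max\{0,\ys^2-2\int_0^tD\}$, and let $t_1$ be its first zero. Let $p=t$ on $[0,t_1]$ and $p\dot p=p-D$ afterwards. The computation in P1, with $b=1$ and $s=\ys^2$, shows that $p$ reaches zero at a finite time $t_f$. An admissible trajectory has $y^2\ge\mu^2$, so $e:=(x^2+y^2-p^2-\mu^2)/2$ satisfies
\[
\dot e=(1-w)x-p\le\frac{x^2-p^2}{2p}\le\frac ep .
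\]
As in case (b) of Proposition~\ref{obs}, $e\le0$. This forces $y(t_f)=0$, a contradiction. For the last claim, use P1 with $m=\sqrt{\ys}$, for which $a(m)\to1$.
\end{proof}

For $r>1/4$, apply P1 with $\ys^2-m^2=(1\pm\epsilon)\kappa(r)\as d^2$. Since $m\to\ys$ as $d\to0$, we obtain
\begin{equation}\label{opt}
\sigma^\circ(d)=\big(\kappa(r)+o(1)\big)\,\as d^2\qquad(d\to0).
\end{equation}

\begin{remark}\label{kpp}
The current in Proposition~\ref{gen} solves $p\dot p=p-f(t)$, where $f=0$ before $t_1$ and $f=a(m)D$ afterwards. The substitution $t=\Theta(\zeta)$, $p=\Theta'(\zeta)$ gives $\Theta''-\Theta'+f(\Theta)=0$. This is the equation of a reaction-diffusion wave of unit speed. The load profile is the reaction term, and the capacitor cuts it off near zero. The threshold $1/4$ is the minimal speed condition of Kolmogorov, Petrovskii and Piskunov (1937). The law $\ln\kappa(r)\sim-2\pi/\sqrt{4r-1}$ as $r\downarrow1/4$ is the cut-off effect of Brunet and Derrida (1997). A closed form similar to \eqref{kappa}, for a different end condition, is given by Benguria, Depassier and Loss (2007). What is added here is that this scalar equation bounds every control of the converter.
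\end{remark}

\section{Optimal Adaptive Control and the Price of Adaptation}\label{s4}

For $1/4<r<1$, the optimal control above spends its whole allowance of capacitor energy at the start, and the unstable zero dynamics amplifies the extra current gained. The right allowance depends on $d$, which is not revealed until time $T$. Our main result gives the exact cost of this. For $1/4<r<1$, define
\[
\kappa_\infty(r):=\frac1{r^2}\min_{r\le\xi\le1}q_r(\xi)=
\begin{cases}
(r-\frac14)/r^2,&r\le\frac12,\\
1,&r\ge\frac12.
\end{cases}
\]
For $1<\Lambda<\infty$, let $\kappa_\Lambda(r)$ be the number $k\in(\kappa(r),\kappa_\infty(r))$ for which some $\eta\in(r,1)$ satisfies
\begin{equation}\label{kL}
\int_r^\eta\frac{\xi\dd\xi}{q_r(\xi)}=\frac12\ln\frac k{\kappa(r)},
\qquad
\int_r^\eta\frac{\xi\dd\xi}{q_r(\xi)-kr^2}=\ln\Lambda .
\end{equation}
Existence and uniqueness are shown in the appendix.

\begin{proposition}\label{main}
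Consider the system \eqref{sys} under Assumptions~\ref{A1} and~\ref{A2}, with $\ys$, $r$ and $\Lambda\in(1,\infty]$ fixed.
\begin{description}
\item[P1:] If $r\le1/4$ and $d_1^2<\ys^3$, some adaptive controller has zero sag for every $d$.
\item[P2:] If $1/4<r<1$, then
\[
\lim_{d_1\to0}\mathcal R=\frac{\kappa_\Lambda(r)}{\kappa(r)}>1 .
\]
For finite $\Lambda$ this limit is at most $\Lambda^2$, and it tends to $\Lambda^2$ as $r\downarrow1/4$. For $\Lambda=\infty$ it tends to infinity as $r\downarrow1/4$.
\item[P3:] If $r\ge1$, then $\lim_{d_1\to0}\mathcal R=1$.
\end{description}
\end{proposition}

The proof is in the appendix. For finite $\Lambda$, the controller in P2 charges the inductor, holds the voltage until the shortest possible ramp would end, and then lets the capacitor supply a fixed fraction of the load. When the ramp ends it switches to the control of Proposition~\ref{rec}.

\begin{remark}\label{ii}
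For finite $\Lambda$, the infimum in P2 can be approached with the I\&I estimator of He et al.\ (2017), at any gain $\gamma>0$. In our notation this estimator is
\[
\hat D=D_I-\tfrac12\gamma y^2,\qquad \dot D_I=\gamma(wxy-\hat D),
\]
and it gives $\dot{\hat D}=\gamma(D-\hat D)$. Let $\hat D(0)=0$ and $\psi(t):=t-(1-e^{-\gamma t})/\gamma$. The measurable signal $\rho\psi(t)-\hat D(t)$ equals $\rho\psi(\max\{0,t-T\})$. For $\delta>0$, it first reaches $\rho\psi(\delta)$ at time $T+\delta$, which identifies $d$. Switch at that time instead of $T$, using any $w\in[0,1]$ in between. The state moves by $O(\delta)$ during the delay. In the construction of the appendix, $x(T)-a(y(T))d$ and $\sigma^\circ(d)$ are bounded away from zero on $[d_0,d_1]$. Hence Proposition~\ref{rec} still applies for small $\delta$, and the ratio increases by at most $O(\delta)$.
\end{remark}

The price $\mathcal R$ is a relative measure. A designer could always spend the allowance of the largest load and accept a large ratio at small loads. The next result shows that, for slow ramps, an absolute loss remains once overshoot is counted. For $0<r\le1/2$, define
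\[
\lambda(r):=\exp\int_r^{r+r^2}\frac{\xi\dd\xi}{q_r(\xi)},\qquad
\omega(r):=\frac{r(2+r)}{\lambda(r)^2}>0 .
\]
The integral is finite. Indeed, $q_r>0$ everywhere if $r>1/4$. Otherwise $q_r$ decreases on the interval of integration to the value $r^3(2+r)>0$.

\begin{proposition}\label{band}
Let Assumptions~\ref{A1} and~\ref{A2} hold, with $0<r\le1/2$ and $\Lambda\ge\lambda(r)$. Let $m$ and $M$ be the infimum and the supremum of $y$ over all times and all $d$ in the range. As $d_1\to0$, uniformly over adaptive controllers,
\[
M^2-m^2\ge\big(\omega(r)-o(1)\big)\,\as d_1^2 .
\]
With known power, regulating trajectories can be chosen so that $M^2-m^2\le(\kappa(r)+o(1))\as d_1^2$, and so that $M=m$ if $r\le1/4$.
\end{proposition}

\begin{proof}
We may assume $M^2-m^2\le\omega\as d_1^2$. Since $m\le\ys\le M$, both $m$ and $M$ then tend to $\ys$, and $d_1^2\le m^3$ for small $d_1$. Put $d:=d_1/\lambda$, $T:=d/\rho$ and $z_e(y):=z(a(y)d,y)$. On $[m,M]$ we have $z_e'(y)=(1+y)(1-d^2/y^3)\ge0$.

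Consider the trajectory for the load $d$. If $z>z_e(M)$ at some $t\ge T$, then
\[
x^2-a(y)^2d^2=2\big(z-z_e(y)\big)>0,
\]
so $\dot z>0$. Then $z$ increases forever and cannot converge to $z_e(\ys)\le z_e(M)$. Hence $z\le z_e(M)$ at time $T$. By \eqref{causal}, the same is true for the load $d_1$.

Let $p$ solve \eqref{zd} for the load $d_1$, starting from the $p(T)>0$ with $z(p(T),m)=z_e(M)$. By (Z2) and Proposition~\ref{obs}(a), $p$ never reaches zero. By (Z1), $\xi:=p/t\ge a(m)\rho\ge r$ on $[T,\lambda T]$. On that interval we also have $t\dot\xi\le-q_r(\xi)/\xi$. The solution of the corresponding equality that starts at $r+r^2$ reaches $r$ exactly at time $\lambda T$. Therefore $\xi(T)\ge r+r^2$, that is, $p(T)\ge(1+r)\as d$. It follows that
\[
(M^2-m^2)\,a\Big(\frac{M+m}2\Big)=(1+M)^2-(1+m)^2=p(T)^2-a(M)^2d^2\ge r(2+r)\as^2d^2,
\]
which gives the lower bound.

For known power and $r\le1/4$, use Proposition~\ref{ramp}, P2. Let $r>1/4$, fix $\epsilon'\in(0,1)$, and let $d$ be small. The difference of the two sides of \eqref{floor} changes sign between the floors with sags $(1\pm\epsilon')\kappa(r)\as d^2$. So there are floors $m'$ between them at which \eqref{floor} is strict but arbitrarily close to equality. For these, the proof of P1 gives $t_1<T$, and $p(T)-a(m')d$ is positive and arbitrarily small. The state at time $T$ then lies on the curve \eqref{phi} with an arbitrarily small $\epsilon$. The voltage returns monotonically to $\ys$ and never exceeds it.
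\end{proof}

\section{Numerical Illustration}\label{s5}

We evaluate the formulas for the circuit of He et al.\ (2017): $E=10$~V, $v_\star=40$~V, $L=470\,\mu$H and $C=500\,\mu$F, with largest power $61.25$~W. Then $d_1^2\approx0.353$ and $\ys^3=64$. A sag of $\as d_1^2$ corresponds to about $0.55$~V. In the table, the rise time is that of the largest load.

\begin{center}
\begin{tabular}{cccccc}
\hline
$r$ & rise time (ms) & $\kappa$ & $\kappa_\infty$ & $\kappa_\infty/\kappa$ & $\omega$\\
\hline
$1/4$ & 1.44 & $0$ & -- & -- & 0.264\\
$3/10$ & 1.20 & $2.2\cdot10^{-4}$ & 0.556 & $2.5\cdot10^{3}$ & 0.296\\
$1/3$ & 1.08 & $4.3\cdot10^{-3}$ & 0.75 & 173 & 0.315\\
$1/2$ & 0.72 & 0.208 & 1 & 4.81 & 0.396\\
$3/4$ & 0.48 & 0.677 & 1 & 1.48 & --\\
\hline
\end{tabular}
\end{center}

The loss thus occurs for soft starts of about a millisecond. At $r=1/3$, a known load of $61.25$~W can be connected with a voltage error of about $2.4$~mV. If the power is uncertain by a factor of at least $\lambda(1/3)\approx1.57$, the leading term in Proposition~\ref{band} is a peak-to-peak error of about $0.17$~V. At the same slope and $\Lambda=10$, solving \eqref{kL} gives a limiting price of about $39$. The adaptive figures are values of the large capacitance formulas, not simulation results.

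\section{Conclusions}\label{s6}

We have determined which voltage floors a lossless buck-boost converter can hold when a known subcritical CPL is connected through a ramp from no load. In the large capacitance limit, we have also determined the exact factor lost in the sag when the final power is unknown. The loss occurs precisely for $1/4<r<1$. A better estimator cannot reduce it, since the lower bound allows exact measurement of the present load. For a finite uncertainty factor, the existing I\&I estimator already supplies all the information needed to approach the optimum.

The controls constructed here are benchmarks for the exact model, and we make no claim about their robustness to noise or losses. The constant $\omega$ is not claimed to be sharp. The exact price at finite capacitance, and for ramps that start from a nonzero load, remains open.

\appendix
\section{Proof of Proposition \ref{main}}

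(P1) Let $\alpha>r$ be the smaller root of $q_r$. During the ramp apply the constant control $w=r/(\alpha(1+\ys))\in(0,1)$, which does not depend on $d$. It gives $x=\alpha t$ and $y=\ys$. Since $x(T)>rT=\as d$, Proposition~\ref{rec} completes the trajectory with $y\ge\ys$.

\medskip\noindent
(P3) Fix $\epsilon>0$. For small $d_1$ and every $d\le d_1$, the floor given by $\ys^2-m^2=(1+\epsilon)\kappa(r)\as d^2$ satisfies \eqref{floor} strictly, and $d^2<m^3$. Since $a(m)\rho\ge1$, the control in Proposition~\ref{ramp} has $t_1\ge T$, so $w=0$ on $[0,T]$. These controls satisfy \eqref{causal}. The claim follows from \eqref{opt} and $\mathcal R\ge1$.

\medskip\noindent
(P2) Let $\Lambda<\infty$ in Steps 1--4. Put $T_0:=d_0/\rho$ and $T_1:=d_1/\rho$. For $h\in(0,1)$ we study the specification
\begin{equation}\label{spec}
\sigma_d\le h\rho T^2=\frac hr\,\as d^2\qquad\text{for all }d\in[d_0,d_1].
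\end{equation}
Let $\chi=0$ on $[0,\sqrt h\,T_0)$, $\chi=1$ on $[\sqrt h\,T_0,T_0)$, and $\chi=1-h$ on $[T_0,T_1]$.

\medskip\noindent
\emph{Step 1: a scalar problem.} Let $p_r=t$ on $[0,\sqrt h\,T_0]$, and let $p_r\dot p_r=p_r-rt\chi$ afterwards. Call $(r,h)$ \emph{feasible} if $p_r$ exists and satisfies $p_r\ge rt$ on $[0,T_1]$. We claim that $(r,h)$ is feasible if and only if $h\ge r\kappa_\Lambda(r)$, and that $\kappa_\Lambda$ is continuous on $(1/4,1)$.

Put $\xi:=p_r/t$. On $[\sqrt h\,T_0,T_0]$ we have $t\dot\xi=-q_r(\xi)/\xi$. If $h<r\kappa(r)$, then \eqref{J} shows that $\xi$ falls below $r$ before $T_0$, so the pair is infeasible. Otherwise $\eta:=\xi(T_0)\in[r,1)$ is determined by
\begin{equation}\label{eta}
\int_\eta^1\frac{\xi\dd\xi}{q_r(\xi)}=-\frac12\ln h .
\end{equation}
It is continuous in $(r,h)$ and increasing in $h$. On $[T_0,T_1]$ we have $t\dot\xi=-(q_r(\xi)-rh)/\xi$.

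Let $\xi_0:=\max\{r,1/2\}$, so that $q_r(\xi_0)=r^2\kappa_\infty$. Since $2\xi=q_r'(\xi)+1$,
\[
\int_{\xi_0}^1\frac{\xi\dd\xi}{q_r(\xi)}>\frac12\ln\frac{q_r(1)}{q_r(\xi_0)}=-\frac12\ln(r\kappa_\infty).
\]
With \eqref{J} and \eqref{eta}, this shows that $\kappa<\kappa_\infty$, and that $\eta>\xi_0$ whenever $h\ge r\kappa_\infty$. For such $h$ we have $q_r(\xi_0)\le rh$, so $\xi$ cannot fall below $\xi_0$ and the pair is feasible.

For $r\kappa\le h<r\kappa_\infty$ we have $q_r>rh$ on $[r,1]$. The pair is then feasible if and only if
\[
G(r,h):=\int_r^\eta\frac{\xi\dd\xi}{q_r(\xi)-rh}\ \ge\ \ln\Lambda .
\]
The function $G$ is jointly continuous and strictly increasing in $h$, and it vanishes at $h=r\kappa$. It tends to infinity as $h\uparrow r\kappa_\infty$, by monotone convergence, because the limiting integrand has a pole at $\xi_0\in[r,\eta)$. So $G=\ln\Lambda$ has exactly one root $h$, and this root is continuous in $r$. With $k=h/r$, this equation and \eqref{eta} are equivalent to \eqref{kL}, by \eqref{J}. This proves the claim. It also shows that $\kappa_\Lambda\uparrow\kappa_\infty$ as $\Lambda\to\infty$.

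\medskip\noindent
\emph{Step 2: a solution of the converter model.} For small $d_1$, define $\mu>0$ on $[0,T_1]$ by
\[
\mu(t)^2:=\ys^2-\rho\min\big\{t^2,\ h\max\{t,T_0\}^2\big\}.
\]
Then $\mu\dot\mu=-\rho t(1-\chi)$. Let $p=t$ on $[0,\sqrt h\,T_0]$, and afterwards let
\[
p\dot p=p-a(\mu)\rho t\chi
\]
for as long as $p>0$. Substitution shows that $(p,\mu)$ solves \eqref{sys} with $D=\rho t$ and
\begin{equation}\label{wad}
w=\frac{\rho t\chi}{p\mu}.
\end{equation}
Since $\ys^2-d_1^2/\rho\le\mu^2\le\ys^2$, the coefficient $a(\mu)\rho$ is at least $r$, and it tends to $r$ uniformly as $d_1\to0$.

\medskip\noindent
\emph{Step 3: upper bound.} Let $h>r\kappa_\Lambda(r)$. By Step 1, $(r',h)$ is feasible for some $r'\in(r,1)$. For small $d_1$ we have $a(\mu)\rho<r'$, and scalar comparison gives
\[
p\ge p_{r'}\ge r't>a(\mu)\rho t\qquad\text{on }(0,T_1].
\]
So \eqref{wad} takes values in $[0,1)$. Apply it until time $T$, and then use Proposition~\ref{rec}. That proposition applies because $p(T)>a(\mu(T))d$ and, for small $d_1$, $d^2<\mu(T)^3$. The signal \eqref{wad} does not depend on $d$, so \eqref{causal} holds. The sag is $\ys^2-\mu(T)^2=h\rho T^2$. Thus \eqref{spec} is met.

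\medskip\noindent
\emph{Step 4: lower bound.} Let $h<r\kappa_\Lambda(r)$, and suppose that an adaptive controller meets \eqref{spec}. For $t\le T_1$, the trajectories for the loads $d_1$ and $\rho\max\{t,T_0\}$ coincide on $[0,t]$. Along the first of them, therefore, $y(t)^2\ge\ys^2-h\rho\max\{t,T_0\}^2$. By \eqref{bal} we also have $y(t)^2\ge\ys^2-\rho t^2$. Hence $y\ge\mu$ on $[0,T_1]$.

Scalar comparison gives $p\le p_r$ for as long as $p>0$, and $(r,h)$ is infeasible. So there is a time $t_2\in(\sqrt h\,T_0,T_1]$ such that $p>0$ on $(0,t_2]$ and
\[
p(t_2)<rt_2\le a(\mu(t_2))\rho t_2 .
\]
Choose the load $d:=\rho\max\{t_2,T_0\}$. After $t_2$, redefine $\mu$ to be the constant $\mu(t_2)$, and continue $p$ by \eqref{zd} for this load. By (Z1), $(p,\mu)$ is a stalling pair. We have $p\le t$ up to $t_2$, and $p$ decreases afterwards. Therefore
\[
Dp\le d_1T_1=d_1^2/\rho\le\mu^2(1+\mu)
\]
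once $d_1$ is below a bound that does not depend on the controller.

The trajectory for $d$ satisfies $y\ge\mu$ up to $t_2$, where it coincides with the trajectory for $d_1$. It satisfies $y\ge\mu$ afterwards by \eqref{spec}, since $\mu(t_2)^2=\ys^2-hd^2/\rho$. This contradicts Proposition~\ref{obs}(b).

The error term in \eqref{opt} is uniformly small for $d\le d_1$ as $d_1\to0$. Steps 3 and 4 therefore give $\mathcal R\to\kappa_\Lambda/\kappa$.

\medskip\noindent
\emph{Step 5: the case $\Lambda=\infty$.} Restrict a controller to the ranges $[d_1/\Lambda',d_1]$ and let $\Lambda'\to\infty$. This gives $\liminf\mathcal R\ge\kappa_\infty/\kappa$.

For the reverse inequality, fix $\alpha\in(r,1)$ and apply $w=(1-\alpha)/(1+y)$ during the ramp. Then $x=\alpha t$ and
\[
y\dot y=\Big(\frac{\alpha(1-\alpha)}{a(y)}-\rho\Big)t .
\]
As $d_1\to0$, we have $y\to\ys$ uniformly on $[0,T_1]$. So the sag on $[0,T]$ is at most $(q_r(\alpha)/r^2+o(1))\as d^2$, uniformly in $d$. For small $d_1$ we also have $a(y)\rho<\alpha$, that is, $x(T)>a(y(T))d$. Proposition~\ref{rec} completes the trajectory with no further sag. Letting $\alpha\to\xi_0$ gives $\limsup\mathcal R\le\kappa_\infty/\kappa$.

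\medskip\noindent
\emph{Step 6: the limit $r\downarrow1/4$.} For $r\le1/2$,
\[
\frac{\kappa_\infty}{\kappa}=\sin^2(2\theta)\,\exp\big(2(\pi-3\theta)\cot\theta\big),
\]
which tends to infinity as $\theta\downarrow0$.

Now fix a finite $\Lambda$. The first integral in \eqref{kL} is at most the second, so $\kappa_\Lambda\le\Lambda^2\kappa$. In particular $\kappa_\Lambda\to0$ as $r\downarrow1/4$. Since $q_r(\xi)=(\xi-\frac12)^2+r-\frac14$ and the first integral is at most $\ln\Lambda$, Fatou's lemma gives $\limsup\eta<1/2$. Hence $q_r$ is bounded away from zero on $[r,\eta]$, and the ratio of the two integrands in \eqref{kL} tends to one uniformly. Thus $\frac12\ln(\kappa_\Lambda/\kappa)\to\ln\Lambda$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Astolfi, A., Karagiannis, D., and Ortega, R. (2008). \emph{Nonlinear and Adaptive Control with Applications}. Springer.
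\item Benguria, R. D., Depassier, M. C., and Loss, M. (2007). Validity of the Brunet-Derrida formula for the speed of pulled fronts with a cutoff. arXiv:0706.3671.
\item Brunet, E., and Derrida, B. (1997). Shift in the velocity of a front due to a cutoff. \emph{Physical Review E}, 56, 2597.
\item Cisneros, R., Fang, L., He, W., and Ortega, R. (2025). A new partial state-feedback IDA-PBC for two-dimensional nonlinear systems: Application to power converters with experimental results. arXiv:2510.01425.
\item Fossas, E., and Olm, J. M. (2002). Asymptotic tracking in DC-to-DC nonlinear power converters. \emph{Discrete and Continuous Dynamical Systems B}, 2.
\item Goel, G., and Hassibi, B. (2023). Competitive control. \emph{IEEE Transactions on Automatic Control}, 68.
\item He, W., Ortega, R., Machado, J. E., and Li, S. (2017). An adaptive passivity-based controller of a buck-boost converter with a constant power load. arXiv:1712.07792.
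\item He, W., Soriano-Rangel, C. A., Ortega, R., Astolfi, A., Mancilla-David, F., and Li, S. (2018). Energy shaping control for buck-boost converters with unknown constant power load. \emph{Control Engineering Practice}, 74, 33--43.
\item Kirshenboim, O., and Peretz, M. M. (2015). Minimum-time within a deviation-constrained hybrid controller for boost converters. \emph{IEEE Workshop on Control and Modeling for Power Electronics}.
\item Kolmogorov, A. N., Petrovskii, I. G., and Piskunov, N. S. (1937). A study of the diffusion equation with increase in the amount of substance, and its application to a biological problem. Reprinted in \emph{Selected Works of A. N. Kolmogorov}, Kluwer, 1991.
\item Lau, K., Middleton, R. H., and Braslavsky, J. H. (2003). Undershoot and settling time tradeoffs for nonminimum phase systems. \emph{IEEE Transactions on Automatic Control}, 48.
\item Olm, J. M., Ros-Oton, X., and Shtessel, Y. B. (2011). Stable inversion of Abel equations: Application to tracking control in DC-DC nonminimum phase boost converters. \emph{Automatica}, 47.
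\item Peretz, M. M., Mahdavikhah, B., and Prodi\'c, A. (2015). Hardware-efficient programmable-deviation controller for indirect energy transfer DC-DC converters. \emph{IEEE Transactions on Power Electronics}, 30.
\item Sira-Ram\'irez, H., and Silva-Ortigoza, R. (2006). \emph{Control Design Techniques in Power Electronics Devices}. Springer.
\item Sleator, D. D., and Tarjan, R. E. (1985). Amortized efficiency of list update and paging rules. \emph{Communications of the ACM}, 28.
\item Soriano-Rangel, C. A., He, W., Mancilla-David, F., and Ortega, R. (2019). Voltage regulation in buck-boost converters feeding an unknown constant power load: An adaptive passivity-based control. arXiv:1909.04438.
\end{list}

\end{document}
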